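# Exact Approximation Thresholds for the Worst-case CVaR of Regret with Bounded Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the worst-case conditional value-at-risk of regret can be minimized in 0-1 optimization when the objective coefficients have known bounded marginals and unknown dependence. To each level $\alpha\in(0,1)$ and each bounded distribution we attach an explicit constant, obtained by splitting a probability of $1-\alpha$ between its two tails. If the deterministic problem is polynomially solvable and the marginals are efficiently computable, rounding a convex relaxation attains the largest constant among the marginals, up to an arbitrarily small additive error. Conversely, fix any nonconstant bounded distribution and take all coefficients from its location-scale family, with constants allowed. Improving on its constant is then NP-hard over the class of problems with a compact convex hull representation. Under the Unique Games Conjecture it is NP-hard for the assignment problem alone. The largest possible constant is $\min\{2,1/(1-\alpha)\}$. For uniform marginals it is $1/(1-\alpha^2)$ when $\alpha\le 1/2$ and $4\alpha/(1+\alpha)$ when $\alpha\ge1/2$.

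## 1 Approximation of Minmax Regret

For a nonempty set $\mathcal X\subseteq\{0,1\}^N$ and an objective vector $\boldsymbol c$, the optimal value and the regret of a decision $\boldsymbol x\in\mathcal X$ are

$$Z(\boldsymbol c)=\max_{\boldsymbol y\in\mathcal X}\boldsymbol c^T\boldsymbol y,\qquad R(\boldsymbol x,\boldsymbol c)=Z(\boldsymbol c)-\boldsymbol c^T\boldsymbol x. \tag{1.1}$$

In the interval model, each $c_i$ lies in a given interval and the largest possible regret is minimized. Averbakh and Lebedev [2] showed that this is strongly NP-hard for shortest paths and spanning trees. Kasperski and Zieliński [9] proved that optimizing the interval midpoints gives a 2-approximation. Mastin, Jaillet and Chin [15] obtained the same factor relative to a game in which the decision is randomized, and Gilbert and Spanjaard [7] used this game to compute lower bounds. Recently, Kasperski and Zieliński [10] ruled out factors below $4/3$ for the assignment problem under the Unique Games Conjecture.

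Natarajan, Shi and Toh [17] introduced a probabilistic version. The marginal distributions $P_1,\dots,P_N$ of a random vector $\tilde{\boldsymbol c}$ are given, and the conditional value-at-risk (CVaR) of regret is evaluated under the worst joint distribution:

$$\mathrm{OPT}=\min_{\boldsymbol x\in\mathcal X}W(\boldsymbol x),\qquad W(\boldsymbol x)=\sup_{P\in\mathbb P(P_1,\dots,P_N)}\mathrm{CVaR}_\alpha\big(R(\boldsymbol x,\tilde{\boldsymbol c})\big). \tag{1.2}$$

They showed how to evaluate $W$, gave mixed integer formulations, and solved subset selection with discrete marginals in polynomial time. NP-hardness of (1.2) was deduced from the interval case. Bitar [4] later studied the same criterion over Wasserstein balls. The inequalities $\mathbb E R\le\mathrm{CVaR}_\alpha(R)\le\mathbb ER/(1-\alpha)$ imply that optimizing the means approximates (1.2) within $1/(1-\alpha)$. We know of no other approximation guarantee for general marginals.

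This leads to the following question: *does probabilistic information make regret easier to approximate, and by exactly how much?* We answer it for every $\alpha\in(0,1)$ and every bounded marginal shape. Table 1 shows some values. In each row the coefficients may have different locations and scales.

Table 1: Best approximation factors over polynomially solvable 0-1 problems, if P ≠ NP

| Marginal information | $\alpha=0.1$ | $0.3$ | $0.5$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|
| Arbitrary bounded distributions | 1.111 | 1.429 | 2 | 2 | 2 |
| Uniform distributions | 1.010 | 1.099 | 1.333 | 1.778 | 1.895 |
| Range, and a mean at 5% of the range | 1.056 | 1.071 | 1.100 | 1.250 | 1.500 |

Midpoints and means do not suffice to attain these factors. With uniform marginals and $\alpha=1/2$, both can lose a factor approaching $8/5$, whereas the threshold is $4/3$.

Our results are arranged as follows.

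1. In Section 2, we define the splitting constant $\rho_\alpha(\xi)$ of a bounded random variable $\xi$. For nonconstant $\xi$, it is strictly below 2 unless both ends of the support carry an atom of mass at least $1-\alpha$.

2. In Section 3, we round a convex relaxation of (1.2) with a loss of at most $\max_i\rho_\alpha(\tilde c_i)$. For polynomially solvable $\mathcal X$ and efficiently computable marginals, this takes polynomial time. The additive error is arbitrarily small, and it is zero for finite supports.

3. In Section 4, we show that no factor below $\rho_\alpha(\xi)$ is achievable for the location-scale family of a nonconstant $\xi$, with constants allowed, unless P = NP. The hard instances have compact convex hull representations.

4. In Section 5, we prove the same lower bound for the assignment problem under the Unique Games Conjecture.

5. In Section 6, we compute the constant in closed form for uniform marginals and for two moment models of [17].

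## 2 Worst-case CVaR of Regret and the Splitting Constant

Throughout, $\alpha\in(0,1)$, $\beta=1-\alpha$, and all random variables are bounded.

### 2.1 Marginal Distribution and Marginal Moment Models

For a random variable with quantile function $Q$ and for $x,y\in[0,1]$, define

$$f(y)=\frac1\beta\int_{1-\beta y}^1Q(\tau)\,d\tau,\qquad g(y)=-\frac1\beta\int_0^{\beta(1-y)}Q(\tau)\,d\tau,\qquad \phi(x,y)=(1-x)f(y)+xg(y). \tag{2.1}$$

The functions $f$ and $g$ are concave and Lipschitz, with slopes $Q(1-\beta y)$ and $Q(\beta-\beta y)$, and $f(0)=g(1)=0$. A subscript $i$ refers to $\tilde c_i$.

The next lemma is the dual form of Proposition 1 in [17]. Its coupling argument goes back to Meilijson and Nadas [16] and Natarajan, Song and Teo [18].

**Lemma 1.** *For every $\boldsymbol x\in\mathcal X$,*

$$W(\boldsymbol x)=\max_{\boldsymbol y\in\operatorname{conv}(\mathcal X)}\sum_{i=1}^N\phi_i(x_i,y_i). \tag{2.2}$$

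*Proof.* On an atomless probability space, $\mathrm{CVaR}_\alpha(R)$ is the maximum of $\mathbb E[R\mid\mathcal E]$ over events $\mathcal E$ of probability $\beta$. Let $\tilde{\boldsymbol y}$ be a random element of $\mathcal X$ with $\mathbb E[\tilde{\boldsymbol y}\mid\mathcal E]=\boldsymbol y$. The event $\mathcal E_i=\mathcal E\cap\{\tilde y_i\ne x_i\}$ has probability $\beta|y_i-x_i|$. Bounding each expectation below by the corresponding tail integral gives

$$\mathbb E[\tilde{\boldsymbol c}^T(\tilde{\boldsymbol y}-\boldsymbol x)\mid\mathcal E]=\frac1\beta\sum_i(1-2x_i)\,\mathbb E[\tilde c_i\mathbb I_{\mathcal E_i}]\le\sum_i\phi_i(x_i,y_i). \tag{2.3}$$

Choosing $\tilde{\boldsymbol y}$ optimal for $\tilde{\boldsymbol c}$ proves "$\le$" in (2.2).

Conversely, given $\boldsymbol y$, first construct $\mathcal E$ and $\tilde{\boldsymbol y}$. Then set $\tilde c_i=Q_i(\tilde\tau_i)$, where $\tilde\tau_i$ is uniform on $(0,1)$ and takes its largest values on $\mathcal E_i$ if $x_i=0$, and its smallest values on $\mathcal E_i$ if $x_i=1$. Equality holds in (2.3), and $R(\boldsymbol x,\tilde{\boldsymbol c})\ge\tilde{\boldsymbol c}^T(\tilde{\boldsymbol y}-\boldsymbol x)$. □

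Moment models that specify the range and the mean $\mu_i$ reduce to this setting. Let $U_i(s)$ be the supremum of $\int_{1-s}^1Q$ over the admissible marginals. Taking suprema in (2.2) replaces $f_i(y)$ by $U_i(\beta y)/\beta$ and $g_i(y)$ by $(U_i(\alpha+\beta y)-\mu_i)/\beta$. Mixtures of admissible marginals are admissible, so $U_i$ is concave. It is also Lipschitz, with $U_i(0)=0$ and $U_i(1)=\mu_i$. Hence it is the tail integral of a single bounded distribution, which we call the *envelope*, and the moment model equals (1.2) for the envelopes.

With range and mean only, the envelope is supported on the two endpoints (Madansky [14]). If the mean absolute deviation is also given, it is supported on the endpoints and the mean (Ben-Tal and Hochman [3]).

### 2.2 The Splitting Constant

Let $\xi$ have quantile function $Q$. For $\gamma\in\Re$ and $s\in[0,1]$, put

$$A_\gamma(s)=\int_{1-s}^1[Q(\tau)-\gamma]^+d\tau,\qquad B_\gamma(s)=\int_0^s[\gamma-Q(\tau)]^+d\tau .$$

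These are the largest expected excess over $\gamma$, and the largest expected shortfall below $\gamma$, that an event of probability $s$ can carry. Both are concave and nondecreasing in $s$ and vanish at zero.

**Definition 1.** *A number $\rho\ge1$ is admissible for $\xi$ if for every $\gamma\in\Re$ there is an $s\in[0,\beta]$ with*

$$A_\gamma(\beta)\le\rho A_\gamma(s)\quad\text{and}\quad B_\gamma(\beta)\le\rho B_\gamma(\beta-s). \tag{2.4}$$

*The splitting constant $\rho_\alpha(\xi)$ is the least admissible number.*

It measures the loss when the two tails must share the probability $\beta$. By concavity, $\rho=2$ is admissible with $s=\beta/2$, and by compactness the least admissible number exists. The constant is unchanged by invertible affine maps of $\xi$, and it equals 1 if $\xi$ is constant.

Let $f^\gamma,g^\gamma,\phi^\gamma$ be the functions (2.1) for $\xi-\gamma$. Thus $\phi^\gamma(x,y)=\phi(x,y)-\gamma(y-x)$. With all maxima taken over $[0,1]$, define

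$$\underline\phi(p,\gamma)=\max_y\phi^\gamma(p,y),\qquad\overline\phi(p,\gamma)=(1-p)\max_yf^\gamma(y)+p\max_yg^\gamma(y).$$

**Lemma 2.** *A number $\rho\ge1$ is admissible if and only if $\overline\phi(p,\gamma)\le\rho\,\underline\phi(p,\gamma)$ for all $p\in[0,1]$ and $\gamma\in\Re$.*

*Proof.* Fix $\gamma$. We have $\max f^\gamma=A_\gamma(\beta)/\beta$ and $\max g^\gamma=B_\gamma(\beta)/\beta$. The function $\rho\phi^\gamma(p,y)-\overline\phi(p,\gamma)$ is affine in $p$ and concave in $y$. By the minimax theorem, the stated inequality holds for all $p$ exactly when some $y\in[0,1]$ satisfies

$$A_\gamma(\beta)\le\rho\beta f^\gamma(y)\quad\text{and}\quad B_\gamma(\beta)\le\rho\beta g^\gamma(y). \tag{2.5}$$

Since $\beta f^\gamma(y)\le A_\gamma(\beta y)$ and $\beta g^\gamma(y)\le B_\gamma(\beta-\beta y)$, (2.5) implies (2.4).

Conversely, let $s$ satisfy (2.4) and let $q=\Pr(\xi>\gamma)$. The function $A_\gamma$ is constant on $[q,1]$, and $B_\gamma$ is constant on $[1-q,1]$. Moving $s$ to the nearest point of $[\beta-(1-q),q]$ therefore preserves (2.4) and keeps $s$ in $[0,\beta]$. The positive parts in $A_\gamma(s)$ and $B_\gamma(\beta-s)$ can then be dropped, so $y=s/\beta$ satisfies (2.5). □

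**Proposition 1.** *Let $\xi$ be nonconstant. Then*

*(a) $1<\rho_\alpha(\xi)\le\min\{2,1/\beta\}$;*

*(b) $\rho_\alpha(\xi)=2$ if and only if both the smallest and the largest point of the support have mass at least $\beta$.*

*Proof.* (a) Let $q=\Pr(\xi>\gamma)$ and $s=\beta q$. Concavity gives $A_\gamma(s)\ge\beta A_\gamma(q)\ge\beta A_\gamma(\beta)$, and likewise $B_\gamma(\beta-s)\ge\beta B_\gamma(\beta)$. So $1/\beta$ is admissible.

Now choose $\gamma$ that is not an atom and has $0<q<1$. With $\rho=1$, (2.4) would require $\min\{\beta,q\}+\min\{\beta,1-q\}\le\beta$, which is false.

(b) Normalize the two extreme points to 0 and 1. If both have mass at least $\beta$, then $A_{1/2}$ and $B_{1/2}$ are linear on $[0,\beta]$, so $\rho_\alpha(\xi)=2$.

Otherwise we may assume by symmetry that $\Pr(\xi=1)<\beta$. Then $Q$ is not constant on $(\alpha,1)$, so $A_0(\beta/2)>A_0(\beta)/2$. Choose $s\in(0,\beta/2)$ with $t:=A_0(s)/A_0(\beta)>1/2$. For $\gamma\ge0$ we can write $[Q-\gamma]^+=wQ$ with $w$ nonnegative and nondecreasing. Hence

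$$A_\gamma(s)\ge w(1-s)\,A_0(s),\qquad A_\gamma(\beta)-A_\gamma(s)\le w(1-s)\,\big(A_0(\beta)-A_0(s)\big),$$

which gives $A_\gamma(s)\ge tA_\gamma(\beta)$. Concavity gives $B_\gamma(\beta-s)\ge(1-s/\beta)B_\gamma(\beta)$. For $\gamma<0$, $B_\gamma$ vanishes and the upper tail can receive all of $\beta$. Thus $\max\{1/t,\beta/(\beta-s)\}<2$ is admissible. □

## 3 Rounding a Convex Relaxation

For $\boldsymbol p\in\operatorname{conv}(\mathcal X)$, define $W(\boldsymbol p)$ by the right side of (2.2). It is a maximum of affine functions of $\boldsymbol p$, so

$$\min_{\boldsymbol p\in\operatorname{conv}(\mathcal X)}W(\boldsymbol p) \tag{3.1}$$

is a convex relaxation of (1.2). When all $f_i$ and $g_i$ are affine, it is the linear program of [15]. We show that every decomposition of a fractional solution is a good rounding.

**Theorem 1.** *Let $\rho=\max_i\rho_\alpha(\tilde c_i)$. Every random element $\tilde{\boldsymbol x}$ of $\mathcal X$ with mean $\boldsymbol p$ satisfies*

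$$\mathbb E\,W(\tilde{\boldsymbol x})\le\rho\,W(\boldsymbol p).$$

*Proof.* Let $\tilde{\boldsymbol y}$ attain the maximum in (2.2) for $\tilde{\boldsymbol x}$, and set

$$\boldsymbol z=\boldsymbol p+\frac1\rho\,(\mathbb E\tilde{\boldsymbol y}-\boldsymbol p)\in\operatorname{conv}(\mathcal X).$$

Let $\gamma_i$ be a supergradient at $z_i$ of the concave Lipschitz function $\phi_i(p_i,\cdot)$. Then $z_i$ maximizes $\phi_i^{\gamma_i}(p_i,\cdot)$, and Lemma 2 gives

$$\mathbb E\,\phi_i^{\gamma_i}(\tilde x_i,\tilde y_i)\le\overline\phi_i(p_i,\gamma_i)\le\rho\,\phi_i^{\gamma_i}(p_i,z_i).$$

Equivalently,

$$\mathbb E\,\phi_i(\tilde x_i,\tilde y_i)-\gamma_i(\mathbb E\tilde y_i-p_i)\le\rho\,\phi_i(p_i,z_i)-\rho\gamma_i(z_i-p_i).$$

The terms in $\gamma_i$ cancel by the choice of $\boldsymbol z$. Summing over $i$ yields $\mathbb EW(\tilde{\boldsymbol x})\le\rho\sum_i\phi_i(p_i,z_i)\le\rho W(\boldsymbol p)$. □

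The resulting algorithm does not need to know $\rho$.

**Algorithm 1:** Approximate minimization of the worst-case CVaR of regret.

1. Compute a solution $\boldsymbol p$ of (3.1).
2. Write $\boldsymbol p$ as a convex combination of at most $N+1$ points of $\mathcal X$.
3. Return the point with the smallest value of $W$ among them.

**Theorem 2.** *Let $\alpha$ be rational and $\rho=\max_i\rho_\alpha(\tilde c_i)$. Suppose that*

*(a) every rational linear function can be maximized over $\mathcal X$ in polynomial time, and*

*(b) rational bounds on the supports are given, and the integrals $\int_{1-s}^1Q_i$ can be computed within any $\epsilon>0$ in time polynomial in the input size, the size of $s$ and $\log(1/\epsilon)$.*

*Then Algorithm 1 finds $\boldsymbol x\in\mathcal X$ with $W(\boldsymbol x)\le\rho\,\mathrm{OPT}+\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. For explicitly listed finite distributions with rational data, it finds $\boldsymbol x$ with $W(\boldsymbol x)\le\rho\,\mathrm{OPT}$ in polynomial time.*

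*Proof.* Under (a), the following tasks over $\operatorname{conv}(\mathcal X)$ take polynomial time (Grötschel, Lovász and Schrijver [8, Chapters 4 and 6]): separation, decomposition of a rational point into at most $N+1$ vertices, and minimization to a prescribed number of bits of a Lipschitz convex function whose values are computable to any number of bits in polynomial time.

Apply the last fact first to evaluate (2.2) and then to solve (3.1). Solve (3.1) within $\epsilon/4$ and evaluate the points in step 3 within $\epsilon/4$. Theorem 1 and $\rho\le2$ give the first claim.

For finite supports, let $Y_i$ consist of 0, 1 and the breakpoints of $f_i$ and $g_i$. By linear programming duality, (3.1) equals

$$\begin{aligned}\min_{\boldsymbol p,\boldsymbol d,\boldsymbol s,t}\quad&t+\sum_is_i\\ \text{s.t.}\quad&t\ge\boldsymbol d^T\boldsymbol y,&&\boldsymbol y\in\mathcal X,\\&s_i\ge(1-p_i)f_i(y)+p_ig_i(y)-d_iy,&&y\in Y_i,\ i=1,\dots,N,\\&\boldsymbol p\in\operatorname{conv}(\mathcal X).\end{aligned}\tag{3.2}$$

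These constraints can be separated in polynomial time, so (3.2) can be solved exactly. Fixing $\boldsymbol p=\boldsymbol x$ evaluates $W(\boldsymbol x)$ exactly. □

Condition (a) covers spanning trees, assignments and paths in acyclic graphs.

## 4 Hardness for Problems with a Compact Convex Hull

### 4.1 Sites and Tolls

In Sections 4 and 5, fix $\alpha$ and a nonconstant $\xi$. Normalize the extreme points of its support to 0 and 1, and let $\mu<1$ be its mean. A *$\xi$-instance* is one in which each coefficient is distributed as $\nu_i+\kappa_i\xi$, with rational $\nu_i$ and rational $\kappa_i\ge0$.

Fix $1\le\rho'<\rho_\alpha(\xi)$. By Lemma 2 and continuity, there are rationals $p=k/m\in(0,1)$ and $\gamma$ with

$$\overline\phi:=\overline\phi(p,\gamma)>\rho'\,\underline\phi(p,\gamma)=:\rho'\underline\phi .$$

Here $0<\gamma<1$, since otherwise $f^\gamma$ and $g^\gamma$ have a common maximizer. Both functions are therefore 1-Lipschitz and bounded by 1 in absolute value. Let $a$ and $b$ be their respective maximizers, so that $f^\gamma(a),g^\gamma(b)\in[0,1]$.

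Our instances have three kinds of coordinates. There are $n$ *sites* with coefficient $\xi-\gamma$, some *tolls* with coefficient $\kappa(\xi-1)$, and coordinates with coefficient zero. For an arbitrarily small fixed $\epsilon>0$, each reduction will give

$$\mathrm{OPT}\le n(\underline\phi+\epsilon)\ \text{ on yes instances},\qquad\mathrm{OPT}\ge n(\overline\phi-\epsilon)\ \text{ on no instances}. \tag{4.1}$$

For small $\epsilon$, a rational rescaling turns this into $\mathrm{OPT}\le1$ versus $\mathrm{OPT}>\rho'$. The upper bound in (4.1) will come from the following lemma.

**Lemma 3.** *Suppose that $\boldsymbol x\in\mathcal X$ uses no toll and exactly $pn$ sites, and that*

$$\sum_{i\text{ a site}}(p-x_i)y_i\le\epsilon n\quad\text{for all }\boldsymbol y\in\mathcal X. \tag{4.2}$$

*Then $W(\boldsymbol x)\le n(\underline\phi+\epsilon)$.*

*Proof.* Take $\boldsymbol y\in\operatorname{conv}(\mathcal X)$. Let $y^0$ and $y^1$ be its averages over the sites with $x_i=0$ and $x_i=1$. By (4.2), $p(1-p)(y^0-y^1)\le\epsilon$. The tolls contribute at most zero to (2.2). By concavity, the sites contribute at most $n[(1-p)f^\gamma(y^0)+pg^\gamma(y^1)]$.

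Let $z=(1-p)y^0+py^1$. If $y^0=y^1$, the bracket is $\phi^\gamma(p,z)\le\underline\phi$. Otherwise

$$(1-p)f^\gamma(y^0)+pg^\gamma(y^1)-\phi^\gamma(p,z)=p(1-p)(y^0-y^1)(q_0-q_1),$$

where $q_0$ is the average of $Q(1-\beta y)$ for $y$ between $z$ and $y^0$, and $q_1$ is the average of $Q(\beta-\beta y)$ for $y$ between $z$ and $y^1$.

If $y^0>y^1$, the right side is at most $\epsilon$ because $q_0-q_1\le1$. If $y^0<y^1$, then $q_0\ge Q(1-\beta z)\ge Q(\beta-\beta z)\ge q_1$, and the right side is nonpositive. □

Tolls are expensive for $\boldsymbol x$ but almost free for a fractional $\boldsymbol y$ that is spread over many of them. Let $\epsilon_K=(K/\beta)\int_{1-\beta/K}^1(1-Q)$, which tends to zero as $K\to\infty$. For a toll $i$, (2.1) gives

$$\phi_i(0,y)\ge-\kappa\epsilon_K/K\quad(y\le1/K),\qquad\phi_i(1,y)\ge\kappa(1-\mu)(1-y). \tag{4.3}$$

Fix a large integer $r$, an integer $C\ge2m/(1-\mu)$, and an integer $K\ge2$ with $C\epsilon_K\le1/r$. Let $\chi:\mathbb Z_m\to\{0,1\}$ be the indicator of $\{0,\dots,k-1\}$. Its average is $p$.

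### 4.2 Reduction from Label Cover

A *label cover* instance is a bipartite multigraph $(U,V,E)$, in which all vertices of $V$ have the same degree $D$, together with a map $\pi_e:\Sigma\to\Lambda$ for each edge. A labeling $\ell$ assigns labels in $\Sigma$ to $U$ and labels in $\Lambda$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that a labeling satisfies.

For every $\delta>0$, there are fixed finite alphabets for which it is NP-hard to distinguish value 1 from value at most $\delta$ (Arora et al. [1], Raz [22]). We use this through agreement among several neighbors of a vertex, an idea due to Feige [5].

**Theorem 3.** *Let $\alpha\in(0,1)$, let $\xi$ be bounded and nonconstant, and let $1\le\rho'<\rho_\alpha(\xi)$. It is NP-hard to distinguish $\xi$-instances with $\mathrm{OPT}\le1$ from those with $\mathrm{OPT}>\rho'$. This holds even when $\operatorname{conv}(\mathcal X)$ is given explicitly in the form $\{\boldsymbol y\in[0,1]^N\mid\boldsymbol A\boldsymbol y=\boldsymbol b\}$.*

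*Proof.*

**Step 1: Construct the instance.**

Take $\delta=r^{-3}$ and enlarge $\Lambda$, if necessary, to have at least $r$ elements. A *test* is a tuple $\boldsymbol e=(e_1,\dots,e_r)$ of edges $e_j=(u_j,v)$ with a common endpoint $v\in V$, repetitions allowed. Create a site $(\boldsymbol e,j,\omega)$ for each test, each $j\in\{1,\dots,r\}$ and each $\omega\in\mathbb Z_m^\Lambda$. Create $K$ tolls with $\kappa=Cn$. Solutions are of two types.

(I) Choose a label $\ell(u)$ for each $u\in U$. The site $(\boldsymbol e,j,\omega)$ takes the value $\chi(\omega_{\lambda_j})$, where $\lambda_j=\pi_{e_j}(\ell(u_j))$. No toll is used.

(II) Choose exactly one toll. For each test, choose distinct labels $\lambda_1,\dots,\lambda_r\in\Lambda$ and a map $\theta:\{0,1\}\to\{0,1\}$. The site $(\boldsymbol e,j,\omega)$ takes the value $\theta(\chi(\omega_{\lambda_j}))$.

Add coordinates with coefficient zero that indicate each choice, and a coordinate $w$ that indicates type (II). The indicators of each $u$ sum to $1-w$. The indicators of each test sum to $w$, and so do the tolls. Each site equals the sum of those indicators of $u_j$ and of $\boldsymbol e$ that give it the value 1.

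Within the unit cube, these equations describe $\operatorname{conv}(\mathcal X)$. Indeed, every solution is a convex combination of a solution with $w=0$ and one with $w=1$. Each of these two faces is affinely a product of simplices whose vertices are the solutions of one type. The size is polynomial because $r$, $m$, $K$ and the alphabets are fixed.

**Step 2: Bound OPT when the value is 1.**

Let $\boldsymbol x$ be the type (I) solution of a satisfying labeling. It uses $pn$ sites. On a block $(\boldsymbol e,j,\cdot)$ it equals $\chi(\omega_{\ell(v)})$, while any $\boldsymbol y\in\mathcal X$ depends on a single coordinate $\omega_\lambda$.

If $\lambda\ne\ell(v)$, the average of $(p-x_i)y_i$ over the block is zero by independence. If $\lambda=\ell(v)$ and $\boldsymbol y$ has type (I), the average is $p^2-p<0$. If $\boldsymbol y$ has type (II), then $\lambda=\ell(v)$ for at most one $j$ in each test, and that average is at most 1. Lemma 3 gives $W(\boldsymbol x)\le n(\underline\phi+1/r)$.

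**Step 3: Bound OPT when the value is at most $\delta$.**

Let $\boldsymbol x$ have type (I). Write $P_v$ for the distribution of $\pi_e(\ell(u))$ over the edges at $v$. In a random test, two given positions have the same label with probability

$$\mathbb E_v\sum_\lambda P_v(\lambda)^2\le\mathbb E_v\max_\lambda P_v(\lambda)\le\delta .$$

Thus the labels are distinct in all but a $1/r$ fraction of the tests.

Form a random type (II) solution that copies the labels in these tests, uses a random $\theta$ with $\mathbb E\theta(0)=a$ and $\mathbb E\theta(1)=b$, and chooses its toll uniformly. Its choices in the other tests are arbitrary. Insert its mean into (2.2). The sites of a test with distinct labels contribute $\overline\phi$ on average, and every other site contributes at least $-1$. By (4.3), the tolls contribute at least $-Cn\epsilon_K$. Hence $W(\boldsymbol x)\ge n(\overline\phi-3/r)$.

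If $\boldsymbol x$ has type (II), take any $\boldsymbol y$ of type (I). Then (4.3) gives $W(\boldsymbol x)\ge Cn(1-\mu)-n\ge n\overline\phi$. Taking $r$ large proves (4.1). □

## 5 Hardness for the Assignment Problem

We now let $\mathcal X$ be the set of perfect matchings of a bipartite graph. A *unique game* is a label cover instance with $\Sigma=\Lambda$ in which every $\pi_e$ is a bijection. The Unique Games Conjecture of Khot [11] states that for every $\delta>0$ there is a $\Lambda$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. Equal degrees on $V$ may be assumed (Khot and Regev [13]). A proof of the conjecture has been announced in the preprint [20]; we keep it as an explicit hypothesis.

**Theorem 4.** *Assume the Unique Games Conjecture. Let $\alpha\in(0,1)$, let $\xi$ be bounded and nonconstant, and let $1\le\rho'<\rho_\alpha(\xi)$. It is NP-hard to distinguish $\xi$-instances of the assignment problem with $\mathrm{OPT}\le1$ from those with $\mathrm{OPT}>\rho'$.*

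### 5.1 A Smoothness Lemma

Let $\eta=r^{-2}$ and $\mathcal P=V\times\mathbb Z_m^\Lambda$. A *step* from $z=(v,\omega)\in\mathcal P$ chooses a uniform edge $e=(u,v)$, forms the vector $\omega\circ\pi_e$ with coordinates $\omega_{\pi_e(\lambda)}$, and independently resamples each coordinate uniformly with probability $\eta$. The result is a point $z'=(u,\omega')$, reached with probability $P(z'\mid z)$.

For $h:\mathcal P\to\Re$, let $\nabla h(v,\omega)$ be the largest absolute change in $h$ caused by altering one coordinate of $\omega$. The proof below adapts the influence decoding of Khot, Kindler, Mossel and O'Donnell [12].

**Lemma 4.** *There is a $\delta\in(0,\eta]$, depending only on $m$ and $\eta$, with the following property. If the unique game has value at most $\delta$, then for every $S:U\times\mathbb Z_m^\Lambda\to\{0,1\}$ the function $h(z)=\sum_{z'}P(z'\mid z)S(z')$ satisfies $\mathbb E_z\nabla h(z)\le\eta$.*

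*Proof.* All norms refer to the uniform measure on $\mathbb Z_m^\Lambda$. Let $\mathcal T$ be the averaging operator that keeps each coordinate with probability $\sqrt{1-\eta}$ and resamples it otherwise. Let $\mathcal D_\lambda$ subtract from a function its average over coordinate $\lambda$, and put $I_\lambda(F)=\|\mathcal D_\lambda F\|_2^2$.

We use two standard facts [19, Chapters 8 and 10]. First, the orthogonal decomposition gives

$$\sum_\lambda I_\lambda(\mathcal TF)\le\max_{d\ge 0}d(1-\eta)^d\,\|F\|_2^2\le\|F\|_2^2/\eta.$$

Second, by hypercontractivity there is a $q\in(2,4]$, depending only on $m$ and $\eta$, with $\|\mathcal TF\|_q\le\|F\|_2$ for all $F$.

Write $S_u=S(u,\cdot)$ and $F_v(\omega)=\mathbb E_{e=(u,v)}(\mathcal TS_u)(\omega\circ\pi_e)$. Then $h(v,\cdot)=\mathcal TF_v$. By convexity,

$$I_\lambda(F_v)\le\mathbb E_{e=(u,v)}I_{\pi_e^{-1}(\lambda)}(\mathcal TS_u),\qquad\text{so}\qquad\sum_\lambda I_\lambda(F_v)\le1/\eta. \tag{5.1}$$

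Let $M_v=\max_\lambda I_\lambda(F_v)$, and label $v$ by a maximizer. Label each $u$ at random, giving $\lambda$ probability at least $\eta I_\lambda(\mathcal TS_u)$. By (5.1), the expected fraction of satisfied edges is at least $\eta\,\mathbb E_vM_v$. Hence $\mathbb E_vM_v\le\delta/\eta$.

Altering coordinate $\lambda$ changes $h$ and $\mathcal D_\lambda h$ by the same amount. Bound the maximum in $\nabla h$ by a sum over $\lambda$ and over the $m$ values of that coordinate. Since $\mathcal D_\lambda$ commutes with $\mathcal T$,

$$\mathbb E_\omega\nabla h(v,\omega)^q\le2^qm\sum_\lambda\|\mathcal T\mathcal D_\lambda F_v\|_q^q\le2^qm\sum_\lambda I_\lambda(F_v)^{q/2}\le\frac{2^qm}{\eta}M_v^{q/2-1}.$$

Jensen's inequality now gives $(\mathbb E_z\nabla h)^q\le(2^qm/\eta)(\delta/\eta)^{q/2-1}$. This is at most $\eta^q$ for small $\delta$. □

### 5.2 Proof of Theorem 4

Take a unique game with $\delta$ as in Lemma 4. We first construct a 0-1 flow problem satisfying (4.1), and then convert it into an assignment problem.

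**Step 1: Construct the network.**

Let $L=rD(r^2m)^{|\Lambda|}$ and $H=L|\mathcal P|$. This choice makes all capacities below integers of polynomial magnitude. An arc with a given capacity stands for that many parallel unit arcs.

For $1\le j<m$, layer $j$ has a *main node* $(j,z)$ for each $z\in\mathcal P$. Every symbol $(0,z)$ denotes one common source with supply $pH$, and every $(m,z)$ denotes one common sink with demand $pH$. The arcs with random coefficients are as follows.

(a) *Sites.* There are $L$ unit arcs from $(j,z)$ to $(j+1,z)$ for each $0\le j<m$ and $z\in\mathcal P$. Thus $n=mH$.

(b) *Tolls.* There are $KH$ unit arcs from the source to the sink and $KH$ from the sink to the source, all with $\kappa=C$.

Each layer $1\le j<m$ also contains the following auxiliary nodes and arcs, with coefficient zero.

(c) *Switches.* Each main node $(j,z)$ has an arc to a new node $z^{\rm out}$ and an arc from a new node $z^{\rm in}$. There is an arc from $(v,\omega)^{\rm out}$ to $(v,\hat\omega)^{\rm in}$ whenever $\hat\omega$ arises from $\omega$ by changing one coordinate from $k-j$ to $-j$ modulo $m$. All these arcs have capacity $L$.

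(d) *Noise arcs.* There is a node $(j,z')$ for each $z'\in U\times\mathbb Z_m^\Lambda$. The nodes $(j,z)$ and $(j,z')$ are joined in both directions with capacity $2rL\,P(z'\mid z)$.

(e) *A hub.* There is an arc between two new nodes, from $o_j$ to $o_j'$. Each main node has an arc to $o_j$ and an arc from $o_j'$. All these arcs have capacity $H/r$.

Let $\mathcal X$ be the set of feasible 0-1 flows. By flow integrality, $\operatorname{conv}(\mathcal X)$ is the set of feasible fractional flows.

**Step 2: Bound OPT when the value is at least $1-\delta$.**

Given a labeling $\ell$, let $\boldsymbol x$ use all sites from $(j,v,\omega)$ to $(j+1,v,\omega)$ when $\chi(\omega_{\ell(v)}+j)=1$, and none of them otherwise. It uses $pH$ sites between consecutive layers.

A main node has surplus $L$ if $\omega_{\ell(v)}=k-j$, has deficit $L$ if $\omega_{\ell(v)}=-j$, and is balanced otherwise. The switches that change coordinate $\ell(v)$ pair the surpluses with the deficits. This completes $\boldsymbol x$ to a feasible flow without tolls. In particular, $\mathcal X$ is always nonempty.

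Now suppose that $\ell$ satisfies at least a $1-\delta$ fraction of the edges. We verify (4.2) with node potentials. For $\zeta\in\mathbb Z_m$, let

$$\psi_j(\zeta)=\sum_{i=0}^{j-1}\big(p-\chi(\zeta+i)\big).$$

Then $\psi_0=\psi_m=0$, and any two values of $\psi_j$ differ by at most $m$. Give the source and sink potential zero. Give $(j,v,\omega)$ and its two switch nodes potential $\psi_j(\omega_{\ell(v)})$, and give $(j,u,\omega')$ potential $\psi_j(\omega'_{\ell(u)})$. Give $o_j$ and $o'_j$ the potentials $\max\psi_j$ and $\min\psi_j$, respectively.

Along site $i$, the potential increases by exactly $p-x_i$. It is unchanged along tolls. It does not decrease along switches, because the $j$ residues $k-j,\dots,k-1$ contain $\min\{j,k\}$ ones of $\chi$, the largest possible number, so that $k-j$ minimizes $\psi_j$.

The only other arcs on which the potential can decrease are the arcs $(o_j,o_j')$ and the noise arcs with $\omega'_{\ell(u)}\ne\omega_{\ell(v)}$. A step from a uniform point has this property with probability at most $\delta+\eta\le2r^{-2}$. In one layer, the arcs on which the potential decreases thus have total capacity at most $H/r+2rH\cdot2r^{-2}=5H/r$.

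For any feasible flow $\boldsymbol y$, the potential increases weighted by $\boldsymbol y$ sum to zero. Therefore

$$\sum_{i\text{ a site}}(p-x_i)y_i\le(m-1)\cdot m\cdot\frac{5H}r\le\frac{5m}r\,n .$$

Lemma 3 gives $\mathrm{OPT}\le n(\underline\phi+5m/r)$.

**Step 3: Show that imbalances can be reversed when the value is at most $\delta$.**

Fix any $\boldsymbol x\in\mathcal X$ and a layer. Let $\Delta(z)$ be the site inflow minus the site outflow of $\boldsymbol x$ at the main node $z$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the net outflow along switches and $\Delta_2$ is the net outflow along noise and hub arcs.

Let $\mathcal K\subseteq\Re^{\mathcal P}$ be the set of net outflow vectors of fractional flows that use only the noise and hub arcs of this layer, respect their capacities, and are conserved at auxiliary nodes. The set $\mathcal K$ is convex and contains $\Delta_2$. It satisfies $\mathcal K=-\mathcal K$, since we can exchange the flows on opposite noise arcs and on the two hub arcs at each main node.

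We claim that $r\Delta_1\in\mathcal K$. By Gale's theorem [6], a supply vector with sum zero is feasible if the supply of every node set $S$ is at most the capacity leaving $S$. If $S$ contains all main nodes or none, its supply is zero. Otherwise the hub arcs leaving $S$ have capacity at least $H/r$.

Identify $S$ with its indicator function and define $h$ as in Lemma 4. The noise arcs leaving $S$ have capacity

$$2rL\sum_{z,z'}P(z'\mid z)\,|S(z)-S(z')|=2rH\,\mathbb E_z|S(z)-h(z)|.$$

A unit of switch flow from $z$ to $\hat z$ contributes to $\Delta_1(S)$ the amount

$$S(z)-S(\hat z)\le|S(z)-h(z)|+\nabla h(z)+|h(\hat z)-S(\hat z)|.$$

Each main node sends at most $L$ such units and receives at most $L$. By Lemma 4,

$$r\Delta_1(S)\le2rH\,\mathbb E_z|S(z)-h(z)|+H/r,$$

which proves the claim. Consequently,

$$\frac r{r+1}\Delta=\frac1{r+1}(r\Delta_1)+\frac r{r+1}\Delta_2\in\mathcal K .$$

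By symmetry and convexity, $\theta\Delta\in\mathcal K$ whenever $|\theta|\le r/(r+1)$.

**Step 4: Bound OPT when the value is at most $\delta$.**

The arcs (c)–(e) stay within their layers. Hence $\boldsymbol x$ uses the same number $p'H$ of sites between any two consecutive layers, and it uses at least $|p'-p|H$ tolls.

Let $\theta=\frac r{r+1}(b-a)$, and put $y_i=a+\theta x_i\in[0,1]$ on every site. The resulting imbalance in each layer is $\theta\Delta$, which can be routed by Step 3. The flow through the sites differs from $pH$ by at most $H$. Spread this difference evenly over the $KH$ tolls of the appropriate direction. We obtain $\boldsymbol y\in\operatorname{conv}(\mathcal X)$ with at most $1/K$ on each toll.

A site with $x_i=0$ has $y_i=a$, and a site with $x_i=1$ has $|y_i-b|\le1/r$. The sites therefore contribute to (2.2) at least

$$n\big[(1-p')f^\gamma(a)+p'g^\gamma(b)-1/r\big]\ge n\big(\overline\phi-|p'-p|-1/r\big).$$

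By (4.3), each toll used by $\boldsymbol x$ contributes at least $C(1-\mu)/2\ge m$, for a total of at least $|p'-p|n$. The other tolls contribute at least $-C\epsilon_KH\ge-n/r$. Thus $W(\boldsymbol x)\ge n(\overline\phi-2/r)$. Together with Step 2, this proves (4.1) for large $r$.

**Step 5: Convert flows into assignments.**

Replace each unit arc $i$ by a path of three edges with ends $i^-$ and $i^+$. The middle edge carries the coefficient of the arc. At each network node, join the ends $i^+$ of all entering arcs to the ends $i^-$ of all leaving arcs. In doing so, include $pH$ extra vertices as entering ends at the source and $pH$ extra vertices as leaving ends at the sink. All edges other than the middle ones have coefficient zero. The graph is bipartite, with entering and leaving ends on opposite sides.

If a perfect matching uses a middle edge, both ends of that path are matched outside the path. Otherwise both are matched inside it. The sets of middle edges of perfect matchings are thus exactly the feasible 0-1 flows, and corresponding solutions have the same regret in every realization. □

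## 6 Examples

**Example 1 (Range and mean).** Let $q=(\mu_i-\underline c_i)/(\overline c_i-\underline c_i)\in(0,1)$. The normalized envelope equals 1 with probability $q$ and 0 otherwise. For $0<\gamma<1$ we have $A_\gamma(s)=(1-\gamma)\min\{s,q\}$ and $B_\gamma(s)=\gamma\min\{s,1-q\}$. For other $\gamma$, one of the two vanishes. Condition (2.4) becomes $\min\{\beta,q\}+\min\{\beta,1-q\}\le\rho\beta$, so

$$\rho_\alpha=1+\frac{\min\{q,\,1-q,\,\alpha,\,1-\alpha\}}{1-\alpha}. \tag{6.1}$$

At $q=1/2$ this equals $\min\{2,1/(1-\alpha)\}$. By Proposition 1, this is also the threshold for unrestricted bounded marginals.

If $q=1/2$ and $\alpha\ge1/2$, then (2.2) is the maximum regret over the intervals. This extreme case of Theorem 4 raises the bound of [10] for interval assignment from $4/3$ to 2.

**Example 2 (Range, central mean and mean absolute deviation).** Take range $[-1,1]$, mean 0 and mean absolute deviation $2q$, with $0<q\le1/2$. The envelope has masses $q,1-2q,q$ at $-1,0,1$. If $q\ge\beta$, then $\rho_\alpha=2$ by Proposition 1.

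Let $q<\beta$. By symmetry it suffices to consider $0\le\gamma<1$, where

$$A_\gamma(s)=(1-\gamma)\min\{s,q\},\qquad B_\gamma(s)=\min\{s,q\}+\gamma\min\{s,1-q\}.$$

The best choice in (2.4) is $s=q/\rho$. The remaining inequality is affine in $\gamma$, so it suffices to check it at $\gamma=0$ and $\gamma=1$. With $M=\min\{\beta+q,1\}$, the result is

$$\rho_\alpha=\max\left\{\frac{M+2q}{2\beta},\ \frac{M+q}{\beta+q}\right\}. \tag{6.2}$$

**Example 3 (Uniform marginals).** Let $\xi$ be uniform on $[0,1]$ and put $\Gamma_w(s)=\frac12\big(w^2-([w-s]^+)^2\big)$. For $0<\gamma<1$, we have $A_\gamma=\Gamma_{1-\gamma}$ and $B_\gamma=\Gamma_\gamma$. With $t=1/\rho$, the least $s$ for which $\Gamma_w(s)\ge t\,\Gamma_w(\beta)$ is

$$s(w)=w-\sqrt{(1-t)w^2+t([w-\beta]^+)^2}.$$

The square root is the Euclidean norm of a pair of nonnegative convex functions, so $s(w)$ is concave. Hence $s(\gamma)+s(1-\gamma)$ is largest at $\gamma=1/2$, and $\rho$ is admissible exactly when $s(1/2)\le\beta/2$. This gives

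$$\rho_\alpha=\frac{\Gamma_{1/2}(\beta)}{\Gamma_{1/2}(\beta/2)}=\begin{cases}\dfrac1{1-\alpha^2},&\alpha\le1/2,\\[2ex]\dfrac{4\alpha}{1+\alpha},&\alpha\ge1/2.\end{cases} \tag{6.3}$$

**Example 4 (Optimizing the means).** Let $\alpha=1/2$ and $\mathcal X=\{\boldsymbol 0,\boldsymbol e_0,\boldsymbol e_0+\boldsymbol e_1,\dots,\boldsymbol e_0+\boldsymbol e_K\}$, where the $\boldsymbol e_i$ are unit vectors. Let $\tilde c_0$ be uniform on $[-1,1]$ and the other coefficients uniform on $[-1/2,1/2]$. Then $f_0(y)=y-y^2/2$, $g_0(y)=(1-y^2)/2$, and $f_i=f_0/2$ for $i\ge1$. By (2.2),

$$W(\boldsymbol 0)\ge f_0(1)+Kf_1(1/K)=1-\frac1{4K},\qquad W(\boldsymbol e_0)\le\max_{0\le y\le1}\frac{1-y^2+y}2=\frac58 .$$

An arbitrarily small downward shift of $\tilde c_0$ makes $\boldsymbol 0$ the unique optimum for the means, which here are also the midpoints. Its approximation ratio approaches at least $8/5$, while (6.3) gives the factor $4/3$ for Algorithm 1.

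## 7 Conclusions

For bounded marginals, the approximability of the worst-case CVaR of regret over polynomially solvable 0-1 problems is governed by a one-dimensional quantity, the splitting constant. If P ≠ NP, a single convex relaxation gives the best factor for every efficiently computable marginal shape and every rational level $\alpha\in(0,1)$, up to the additive error in Theorem 2. This parallels the theorem of Raghavendra [21] for constraint satisfaction problems. Under the Unique Games Conjecture, the assignment problem already attains each threshold.

Particular feasible regions can be easier, as the exact algorithm of [17] for subset selection shows. For spanning trees and paths in acyclic graphs we have proved only the upper bound, and we have not determined their thresholds.
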